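# How Deep ReLU Networks Forget: An Exact Formula for Representation Discrepancy and a Fifth-Power Depth Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representation discrepancy of Kim, Kim and Sohn (2025) measures how much of an old hidden representation no linear transformation can recover from the new one. Their theory gives an upper bound on it. We compute the quantity itself for wide ReLU networks on Gaussian data. First, we prove an exact asymptotic formula at every layer. It holds simultaneously for all training procedures that keep the weights bounded and change them by a vanishing fraction of their Frobenius norm, and it depends only on the neurons' mean pre-activations. Second, we solve the formula at large depth for online SGD with step size $\eta$, with one step and a fresh head per task. After $\Delta t$ tasks, layer $k$ follows an explicit curve in $\tau=\eta^2\Delta t\,k^5$, whatever the labels and the similarity of the tasks. The forgotten fraction first grows like $\tau$, and the retained fraction later decays like $\tau^{-3/5}$. Without realignment, the correlation with the old features decays faster than any power.

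## 1. Introduction

A network trained on a sequence of tasks often fails on an old task long before a retrained linear probe does (Davari et al., 2022). This suggests comparing hidden representations up to linear transformations. Kim, Kim and Sohn (2025) formalized the idea as the *representation discrepancy*. From an upper bound on it, they predicted that forgetting rises and then saturates, that deeper layers forget faster and more, and that width slows the process.

An upper bound cannot show that any forgetting takes place, and the limiting value of this one is at least the error of the zero map. Its time dependence comes from an assumption that features drift linearly, and the bound on its rate grows geometrically with the layer index. The questions behind that work therefore remain: how much does the best linear transformation recover, and when does a given layer forget?

**Main Contributions:**

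- **An exact formula (Theorem 1).** The discrepancy is given by a recursion on $2\times2$ matrices whose only input from training is the law of the neurons' mean pre-activations. The weight changes may be adversarial, and the linear transformation is unconstrained.
- **The forgetting curve of SGD (Theorem 2).** For an online task-incremental learner with all layers trained, we find the large-depth limit of the discrepancy. The drift is derived from the gradient updates.
- **Sharp laws (Theorem 3).** In that limit, layer $k$ forgets after $\Theta(\eta^{-2}k^{-5})$ tasks, deeper layers forget a strictly larger fraction, and realignment leaves a power-law memory with exponent $3/5$.

## 2. Related Works

### 2.1 Continual Learning Theory

Guha and Lakshman (2024) bound output drift by treating training as a weight perturbation, and Kim et al. (2025) build on their framework. Taheri et al. (2025) bound forgetting in shallow quadratic networks. Graldi et al. (2025) study it through infinite-width dynamics.

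### 2.2 Representation Forgetting

Ramasesh et al. (2021) observed that forgetting concentrates in upper layers. Lanzillotta et al. (2025) analyze the separability of old classes under neural collapse. Pashakhanloo and Koulakov (2023) compute the drift caused by SGD in two-layer linear networks. We know of no earlier exact formula, or matching bounds in depth, for the aligned error of a trained deep nonlinear network.

### 2.3 Wide and Deep Networks

Our resolvent argument follows Bai and Zhou (2008) and its layerwise use by Fan and Wang (2020). The closest result to Theorem 1 is that of Schröder et al. (2024), who express the error of ridge regression between two deep feature maps through their population covariance matrices. Wang et al. (2023) show that small weight changes preserve bulk spectra in shallow networks. Cui et al. (2024) and Dandi et al. (2025) linearize a shallow network conditionally on the spike created by one gradient step. Our recursion has the forward–backward form of multi-layer state evolution (Manoel et al., 2017).

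For training dynamics we use Tensor Programs (Yang, 2020; Yang and Hu, 2021). The ReLU angle recursion and its large-depth behavior at initialization are known (Cho and Saul, 2009; Hayou et al., 2019; Li and Nica, 2023). Jelassi et al. (2023) show that one step changes pre-activations by order $\eta^2k^3$ in mean square. Our concern is what survives optimal realignment, over the whole nonlinear curve.

## 3. Problem Setup

Let $\phi(z)=\sqrt2\max(z,0)$. A network $h$ with $L$ hidden layers of width $m$ computes
$$h^0(x)=x\in\mathbb R^m,\qquad z^l(x)=W^lh^{l-1}(x),\qquad h^l(x)=\phi(z^l(x)).$$
The initial weights $W_0^l$ have independent $N(0,1/m)$ entries. The old task is represented by a set $X$ of $n$ independent *probe points* from $N(\bar x,\sigma^2I)$. Here $\|\bar x\|=O(\sqrt m)$, $\sigma>0$, and $n/m\to\alpha\in(1,\infty)$. For matrices, $\|\cdot\|$ is the spectral norm.

**Definition 1 (Representation Discrepancy; Kim et al., 2025).** For an old network $h$ and a new network $\tilde h$,
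$$D^k(h,\tilde h)=\min_{T\in\mathbb R^{m\times m}}\ \max_{x\in X}\ \|h^k(x)-T\tilde h^k(x)\|.$$
We write $\bar D^k$ when the maximum is replaced by the root mean square over $X$, so that $\bar D^k\le D^k$.

We measure features after the activation. The condition $\alpha>1$ is natural, since $D^k=0$ whenever the $n$ new feature vectors are linearly independent.

**Definition 2 (Admissible Network).** Fix a constant $K$ and a sequence $\varepsilon_m\to0$. A network is *admissible* if $\|W^l\|\le K$ and $\|W^l-W_0^l\|_F\le\varepsilon_m\sqrt m$ for all $l$.

This allows features to change by a constant fraction of their size. If spectral norms stay bounded and each task moves the weights by $O(m^{-\beta})$, as Kim et al. assume, it covers $o(m^{1/2+\beta})$ tasks.

**Definition 3 (Mean Profile).** Let $\mu_1^l,\mu_2^l\in\mathbb R^m$ be the averages of $z^l(x)$ and $\tilde z^l(x)$ over $X$. Let $\nu_l$ be the empirical law of their $m$ coordinate pairs. The *mean profile* is $\nu=(\nu_1,\dots,\nu_k)$.

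Throughout, the index $p=1$ refers to the old network and $p=2$ to the new one. The matrices $H_p^l\in\mathbb R^{m\times n}$ hold the features of $X$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$ centers them.

## 4. Proposed Formula

### 4.1 Motivation

Informally, a neuron passes on the fluctuation of its input with some gain and adds a nonlinear residual. Its mean pre-activation determines both. Recovering old features from new ones then resembles linear filtering along the layers. The new layer $k$ tells us as much about layer $l$ as an observation of the new layer $l$ with some noise variance $\lambda_l$. The next definition records the equations this picture suggests, and Theorem 1 proves that they are correct.

### 4.2 The Layerwise Filter

Set $\Sigma_0=\sigma^2\begin{pmatrix}1&1\\1&1\end{pmatrix}$. For $l\ge1$, take independent $\mu\sim\nu_l$ and $\zeta\sim N(0,\Sigma_{l-1})$, and define
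$$A_l=\operatorname{diag}\big(\mathbb E_\zeta\phi'(\mu+\zeta)\big),\qquad B_l=\operatorname{Cov}_\zeta\big(\phi(\mu+\zeta)-A_l\zeta\big),\qquad \Sigma_l=\mathbb E_\mu[A_l\Sigma_{l-1}A_l+B_l].\tag{1}$$
By Gaussian integration by parts, the matrix in brackets equals $\operatorname{Cov}_\zeta\phi(\mu+\zeta)$.

**Definition 4 (Layerwise Filter).** The unknowns are $2\times2$ matrices $M_0,\dots,M_k$ and numbers $\lambda_0,\dots,\lambda_{k-1}>0$. With $\lambda_k=0$, $S_0=\Sigma_0$ and $S_l=A_lM_{l-1}A_l+B_l$, the equations are
$$M_l=\mathbb E_\mu\Big[S_l-\frac{S_l\mathbf e_2\mathbf e_2^\top S_l}{\lambda_l+(S_l)_{22}}\Big],\qquad \frac1{\lambda_{l-1}}=\mathbb E_\mu\frac{(A_l)_{22}^2}{\lambda_l+(S_l)_{22}}.\tag{2}$$
They have a unique solution (Appendix A.1), and we set $\mathcal V_k(\nu)=(M_k)_{11}$.

## 5. Theory

### 5.1 Computing the Representation Discrepancy

**Theorem 1.** *Fix $k$ and let $m\to\infty$.*

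*(a) With the supremum over all pairs of admissible networks, and $\nu$ the mean profile of the pair,*
$$\sup_{h,\tilde h}\Big|\frac1m\bar D^k(h,\tilde h)^2-\Big(1-\frac1\alpha\Big)\mathcal V_k(\nu)\Big|\to0\quad\text{in probability.}$$
*With the same uniformity, $\frac1{mn}\langle H_p^k\Pi,H_{p'}^k\Pi\rangle-(\Sigma_k)_{pp'}\to0$.*

*(b) For a pair of admissible networks that is independent of $X$ given $\bar x$, the same formula holds for $D^k$.*

*Proof.* See Appendix A.1. ∎

Part (a) includes networks trained on $X$ itself. For a fixed profile, width enters only through the factor $1-m/n$. The formula also shows that later layers cannot fully repair damage done to an earlier one.

**Corollary 1.** *We have*
$$\mathcal V_k(\nu)\ \ge\ \sum_{l=1}^k\Big(\prod_{j=l+1}^k\mathbb E(A_j)_{11}^2\Big)\,\mathbb E\frac{\det B_l}{(B_l)_{22}}.$$
*Moreover, $\mathcal V_k(\nu)=0$ if and only if $\nu_1,\dots,\nu_k$ are all supported on the diagonal.*

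*Proof.* For $S\succeq0$, let $\operatorname{sc}(S)$ be the largest $c$ with $S\succeq c\,\mathbf e_1\mathbf e_1^\top$. It is superadditive, and equals $\det S/S_{22}$ when $S_{22}>0$. Since $S=\operatorname{sc}(S)\mathbf e_1\mathbf e_1^\top+S\mathbf e_2\mathbf e_2^\top S/S_{22}$, the subtraction in (2) does not decrease it. Hence
$$\operatorname{sc}(M_l)\ge\mathbb E(A_l)_{11}^2\,\operatorname{sc}(M_{l-1})+\mathbb E\operatorname{sc}(B_l),\tag{3}$$
which gives the inequality.

If every $\nu_l$ is supported on the diagonal, then $M_k$ has four equal entries, and $(M_k)_{22}=0$. Otherwise consider the first layer where this fails. There $\zeta_1=\zeta_2$. When $\mu_1\ne\mu_2$, the two residuals in (1) have kinks at different points, so $\det B_l>0$. ∎

### 5.2 Evolution of Representation Discrepancy

We now let gradient descent determine the profile.

**Assumption 1 (Online Task-Incremental Learning).**

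- Task $t\in\{1,\dots,N\}$ has inputs $N(\bar x_t,\sigma^2I)$ with $\sigma\in(0,1]$, and an arbitrary labeling rule with values $\pm1$.
- The coordinates of $(\bar x_1,\dots,\bar x_N)$ are i.i.d. $N(0,\Omega)$. The task similarity $\Omega$ is any covariance matrix with diagonal $1-\sigma^2$.
- Each task receives a fresh head $u\sim N(0,I)$, with output $f(x)=u^\top h^L(x)/m$. The learner draws one fresh example and takes one gradient step of size $\eta$ on $\frac12(f-y)^2$ in all of $W^1,\dots,W^L$.

This is the feature-learning scaling of Yang and Hu (2021). Let $h_t$ be the network after $t$ tasks, let $N=t+\Delta t$, and let $X$ be a held-out sample from task $t$.

In the next definition, $s=l/k$ is relative depth. The function $\vartheta_{ij}$ is the rescaled angle between the features of two different inputs at times $i$ and $j$. The function $\varphi$ is the rescaled angle between the old and new features of one input. The function $\Theta_{ir}$ is the response at time $i$ to the step taken at time $r$.

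**Definition 5 (Forgetting Curve).** Given $\tau>0$, consider for $0\le i,j\le N$ and $s\in(0,1]$ the system
$$(\vartheta_{ij}^2)'=-\tfrac23\vartheta_{ij}^3+F_{ij},\qquad \Theta_{ir}'=1-\vartheta_{ir}\Theta_{ir}\ \ (r<i),\qquad F_{ij}=\frac{2\tau}{\pi^2\Delta t}\sum_{r=0}^{N-1}(\Theta_{ir}-\Theta_{jr})^2.\tag{4}$$
Here $\vartheta_{ij}\ge0$, and $\Theta_{ir}=0$ for $r\ge i$. As $s\to0$ we require $\vartheta_{ij}^2-9/s^2\to0$ and $\Theta_{ir}\to0$. The solution exists and is unique (Lemma 4).

Put $\vartheta=\vartheta_{tN}$ and $F=F_{tN}$. Let $\varphi\ge0$ solve $(\varphi^2)'=-\frac23\varphi^3+F$ with $\varphi(0)=0$. Define
$$I(s)=\int_0^s\Big(\vartheta(s')-\frac3{s'}\Big)ds',\qquad \psi=\frac{2\varphi^2+3F/(2\vartheta)}{\vartheta+2\varphi},\qquad w(s',s)=e^{-I(s)-\int_0^{s'}\psi}.$$
Let $\bar w(s)$ be the average of $w(s',s)$ over $s'\in[0,s]$ with weight $\sec^2(\pi s'/2)$. The *forgetting curve* is
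$$\Phi(\tau)=1-2\int_0^1\sin^2\Big(\frac{\pi s}2\Big)\,\bar w(s)^2\,ds.$$

Apart from $\tau$, the curve depends only on the integers $t$ and $\Delta t$.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $t,\Delta t\ge1$ and $\tau>0$. Let $k\le L=O(k)$ and $\eta^2\Delta t\,k^5=\tau$. Then*
$$\lim_{k\to\infty}\ \lim_{m\to\infty}\ \frac{k^2}m\,D^k(h_t,h_{t+\Delta t})^2=\Big(1-\frac1\alpha\Big)\frac{9\pi^2}2\,\Phi(\tau),$$
*where the inner limit is in probability. In the same limit, the cosine between $H_1^k\Pi$ and $H_2^k\Pi$ tends to $\varrho(\tau)=\int_0^1w(s',1)\,ds'$.*

*Proof.* See Appendix A.2. ∎

**Theorem 3.** *The curve $\Phi$ is strictly increasing in $\tau$. For all $\Delta t\ge t\ge1$ and $\tau>0$, with absolute constants,*
$$\Phi(\tau)\asymp\min\{1,\tau\},\qquad 1-\Phi(\tau)\asymp\min\{1,\tau^{-3/5}\},\qquad \varrho(\tau)\le Ce^{-c\tau^{1/9}}.$$

*Proof.* See Appendix A.3. ∎

In this model and limit, the theorems have four consequences.

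**The two phases are real.** Any fixed level in $(0,1)$ is crossed when $\tau\asymp1$, so
$$\Delta t_{\rm sat}\asymp\eta^{-2}k^{-5}.$$
Equivalently, a front at depth $k_*\asymp(\eta^2\Delta t)^{-1/5}$ moves toward the input. A layer above the front retains a fraction of order $(k_*/k)^3$.

**Realignment changes the law of decay.** The plain correlation with the old features falls faster than any power of $\Delta t$. The best linear map still recovers a fraction of order $(\eta^2\Delta t)^{-3/5}k^{-3}$.

**Forgetting occurs while the drift is small.** The old and new features of an input make an angle of about $\pi\varphi(1)/k\le\pi\sqrt\tau/k$. The drift thus grows at most like $\sqrt{\Delta t}$, and it is $O(1/k)$ at the start of saturation.

**Deeper layers forget more in relative terms.** The fraction $\Phi$ increases with $k$. The absolute error $(D^k)^2/m$ has order $\min\{\eta^2\Delta t\,k^3,\ k^{-2}\}$ and is largest near the front. Its ceiling is set by the spread of the features around their mean, which is much smaller than their norm.

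## 6. Conclusion

We computed the representation discrepancy of admissible ReLU networks and derived its depth law under online SGD. The results assume Gaussian inputs, and they concern the discrepancy rather than the accuracy of a particular probe. Theorems 2 and 3 require one step per fresh head and take width to infinity before depth. We have not proved the depth law for many steps per head, for residual networks, or for step sizes that shrink with width.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We first show that the filter is stable. We then derive it for ridge regression in a random network with prescribed means, transfer the result to all admissible networks, and remove the ridge.

#### A.1.1 Uniqueness and Stability of the Filter

Let $\mathcal P$ be the weakly compact set of profiles with second moments below a fixed constant. By induction, $\Sigma_l$ is continuous on $\mathcal P$ with positive diagonal, and $A_l,B_l$ are bounded continuous functions of $(\mu,\nu)$. The entries $a=(A_l)_{22}$ and $b=(B_l)_{22}$ are positive. Every solution of (2) satisfies $0\preceq M_l\preceq\Sigma_l$.

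Put $v_l=(M_l)_{22}$ and $g_l=\mathbb E\frac{(S_l)_{22}}{\lambda_l+(S_l)_{22}}\le1$. Then (2) gives
$$v_l=\lambda_lg_l,\qquad g_{l-1}=\mathbb E\frac{a^2v_{l-1}}{\lambda_l+a^2v_{l-1}+b},\qquad g_l=g_{l-1}+\mathbb E\frac b{\lambda_l+a^2v_{l-1}+b}.\tag{5}$$

**Lemma 1.** *Allow any terminal value $\lambda_k\in[0,1]$ in (2). For each $(\nu,\lambda_k)$ there is at most one solution. The set of all pairs (profile, solution) over $\mathcal P\times[0,1]$ is compact, and $g_k$ is continuous on it.*

*Proof.* The middle identity in (5) determines $\lambda_l$ from layer $l-1$, so $\lambda_0$ determines the solution. Raising $\lambda_0$ strictly raises $v_0$ and strictly lowers $g_0$. If $v_{l-1}$ rises and $g_{l-1}$ falls, the middle identity forces $\lambda_l$ to rise. Then $g_l$ falls by the last identity, and $v_l=\mathbb E\frac{\lambda_lS_{22}}{\lambda_l+S_{22}}$ rises. So different values of $\lambda_0$ give different values of $\lambda_k$.

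Since $\mathbb Ea^2\ge c$ and $S_l$ is bounded, downward induction in (2) bounds all $\lambda_l$ above. Suppose $\lambda_l\to0$ along a sequence, for some $l<k$. Then $v_l\to0$, and the middle identity at layer $l+1$ gives $g_l\to0$ by tightness. But $g_l\ge\mathbb E\frac b{\lambda_l+b}\to1$, where $b=\sigma^2$ if $l=0$. This is a contradiction.

Hence $\lambda_l$ and $v_l$ are bounded below for $l<k$. All integrands are then bounded and continuous, so limits of solutions are solutions. ∎

#### A.1.2 Networks with Prescribed Means

Regard $X$ as an $m\times n$ matrix. For deterministic vectors $\mu_p^l$ with profile $\nu\in\mathcal P$, define
$$Y_p^0=X\Pi,\qquad Y_p^l=\phi\big(\mu_p^l\mathbf 1^\top+W_0^lY_p^{l-1}\big)\Pi,$$
$$G_l(\lambda)=\Big(I+\frac{Y_2^{l\top}Y_2^l}{n\lambda}\Big)^{-1},\qquad \gamma_l(\lambda)=\frac{\operatorname{tr}G_l}n,\qquad Q_l(\lambda)_{pp'}=\frac{\operatorname{tr}\big(Y_p^lG_lY_{p'}^{l\top}\big)}{mn}.$$

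**Lemma 2.** *The filter has a solution, and $\mathcal V_k$ is continuous on $\mathcal P$. There are $c,C>0$ such that, for every $\delta>0$, some $\lambda>0$ makes the following hold with probability tending to one, uniformly in the means:*

1. *$\|Y_p^l\|\le C\sqrt m$ for all $l\le k$, and $\sum_{ij}|(Y_2^k)_{ij}|\ge cmn$;*
2. *$\big|\frac1{mn}\langle Y_p^k,Y_{p'}^k\rangle-(\Sigma_k)_{pp'}\big|\le\delta$;*
3. *$|\gamma_k(\lambda)-(1-\frac1\alpha)|\le\delta$ and $|Q_k(\lambda)_{11}-(1-\frac1\alpha)\mathcal V_k(\nu)|\le\delta$.*

*Proof.* **Norms.** Condition on weights with $\|W_0^l\|\le3$. Then $Y_p^l$ is an $O(1)$-Lipschitz function of $X$ in Frobenius norm. Its columns are exchangeable and sum to zero, so it has mean zero. Gaussian concentration and a net over pairs of unit vectors give $\|Y_p^l\|\le C\sqrt m$ with probability at least $1-e^{-m}$.

**Rows.** Condition on layer $l-1$, and let $\Gamma_{pp'}=Y_p^{l-1\top}Y_{p'}^{l-1}/m$. Assume inductively that every entry of $\Gamma_{pp'}-(\Sigma_{l-1})_{pp'}I$ is $o(1)$, as is true for the input layer. The row pairs $(y_{i1},y_{i2})$ of $(Y_1^l,Y_2^l)$ are independent, and each is an $O(1)$-Lipschitz function of a standard Gaussian vector.

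Write $A^{(i)}=\operatorname{diag}(a_{i1},a_{i2})$ and $B^{(i)}$ for (1) evaluated at the means of neuron $i$. We claim that
$$\mathbb E[y_{ip}y_{ip'}^\top]=a_{ip}a_{ip'}\Gamma_{pp'}+B^{(i)}_{pp'}I+\mathcal E_i,\tag{6}$$
where $\mathcal E_i$ has entries $o(1)$ and nuclear norm $o(n)$, uniformly in $i$. There are three sources of error.

- Before centering, the Hermite expansion gives off-diagonal covariances $(a_{ip}a_{ip'}+o(1))(\Gamma_{pp'})_{jj'}$. The diagonal errors are $o(1)$ by continuity. As $\|\Gamma_{pp'}\|_F=O(\sqrt n)$, these errors have Frobenius norm $o(\sqrt n)$.
- The covariance has bounded spectral norm by the Poincaré inequality. So multiplying by $\Pi$ on both sides changes it by $O(n^{-1/2})$ in each entry and by $O(1)$ in nuclear norm.
- Before centering, the coordinates of a row have equal means up to $o(1)$. Hence $\mathbb Ey_{ip}$ has entries $o(1)$.

Averaging (6) over $i$ and applying Bernstein's inequality to each entry continues the induction. This proves item 2. The empirical fourth moment of the entries is bounded, so Hölder's inequality completes item 1.

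By (6) and the Poincaré inequality, any $R$ of bounded norm that is independent of row $i$ satisfies, in $L^1$,
$$\tfrac1ny_{ip}^\top Ry_{ip'}=a_{ip}a_{ip'}\tfrac1n\operatorname{tr}(R\Gamma_{p'p})+B_{pp'}^{(i)}\tfrac1n\operatorname{tr}R+o(1).\tag{7}$$

**One resolvent step.** Write $G=G_l(\lambda)$, and $G_{-i}$ for the same matrix with row $i$ removed. Removing a row changes normalized traces against bounded matrices by $O(1/n)$. By the Efron–Stein inequality, $\frac1n\operatorname{tr}G$ and $\frac1n\operatorname{tr}(G\Gamma_{p'p})$ therefore concentrate around their conditional means, which we call $\bar\gamma$ and $\bar Q_{pp'}$.

Put $\bar S_i=A^{(i)}\bar QA^{(i)}+\bar\gamma B^{(i)}$. The Sherman–Morrison formula and (7) give
$$Q_l(\lambda)=\frac1m\sum_i\Big[\bar S_i-\frac{\bar S_i\mathbf e_2\mathbf e_2^\top\bar S_i}{\lambda+(\bar S_i)_{22}}\Big]+o(1).\tag{8}$$
Next apply (7) to the identity
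$$I=G+\frac1n\sum_i\frac{G_{-i}y_{i2}y_{i2}^\top}{\lambda+y_{i2}^\top G_{-i}y_{i2}/n}.$$
For every bounded $R$ determined by layer $l-1$, we obtain
$$\tfrac1n\operatorname{tr}R=\tfrac1n\operatorname{tr}(RGJ)+o(1),\qquad J=(1+\beta)I+\frac{Y_2^{l-1\top}Y_2^{l-1}}{n\lambda'},\tag{9}$$
where
$$\beta=\frac1n\sum_i\frac{B^{(i)}_{22}}{\lambda+(\bar S_i)_{22}},\qquad \frac1{\lambda'}=\frac1m\sum_i\frac{a_{i2}^2}{\lambda+(\bar S_i)_{22}}.$$
With $\lambda^-=(1+\beta)\lambda'$, we have $J^{-1}=G_{l-1}(\lambda^-)/(1+\beta)$. Taking $R=J^{-1}$ and $R=J^{-1}\Gamma_{p'p}$ in (9) yields
$$\bar\gamma=\frac{\gamma_{l-1}(\lambda^-)}{1+\beta}+o(1),\qquad \bar Q=\frac{Q_{l-1}(\lambda^-)}{1+\beta}+o(1).$$

Since $\gamma_l\ge1-m/n$, we may set $\lambda_l=\lambda/\gamma_l(\lambda)$ and $M_l=Q_l(\lambda)/\gamma_l(\lambda)$. Define $\lambda_{l-1}$ and $M_{l-1}$ in the same way from $\lambda^-$. Up to $o(1)$, we then have $\bar Q/\bar\gamma=M_{l-1}$ and $\lambda'/\bar\gamma=\lambda_{l-1}$. So (8) and the definition of $\lambda'$ become the two equations in (2), up to $o(1)$. Layer $0$ is the case $A=0$, $B=\Sigma_0$ of (8).

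**Iteration.** The functions $\gamma_l$ and $Q_l$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. By a finite grid, the step therefore holds for all $\lambda$ in such a set simultaneously, with $\lambda^-$ in another compact set. Iterate from layer $k$ down to layer $0$.

Every subsequential limit solves (2) with terminal value $\lambda/\gamma_k=O(\lambda)$. By (9) with $R=I$, it also satisfies $\gamma_k=1-g_k/\alpha$. Any profile is a limit of empirical ones, so solutions exist with arbitrarily small terminal values. Lemma 1 now gives existence at $\lambda_k=0$ and continuity of $\mathcal V_k$. It also gives $(M_k)_{11}\to\mathcal V_k(\nu)$ and $g_k\to1$ as $\lambda\to0$, uniformly on $\mathcal P$. This proves item 3. ∎

#### A.1.3 Passing to All Admissible Networks

With probability tending to one, the means of all admissible networks have norm $O(\sqrt m)$. Rounding their coordinates to $m^{-1}\mathbb Z$ leaves $e^{O(m\log m)}$ possibilities. It changes $\mathcal V_k$ and $\Sigma_k$ by $o(1)$.

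Fix $\delta$ and the corresponding $\lambda$. For each rounded choice, the conclusions of Lemma 2 hold on a set of $(\sqrt mW_0,X/\sigma)$ of Gaussian measure at least $1/2$. By Gaussian isoperimetry, the actual pair lies within Euclidean distance $m^{3/4}$ of that set, except with probability $e^{-m^{3/2}/2}$. A union bound makes this true for all rounded choices at once.

Thus, for every admissible pair, there are $(W',X')$ that satisfy the conclusions of Lemma 2 for its rounded means, with
$$\|W'^l-W_0^l\|_F\le m^{1/4},\qquad \|X'-X\|_F=O(m^{3/4}).$$
Build $Y_p^l$ from $(W',X')$. The true features satisfy $H_p^l\Pi=\phi(\mu_p^l\mathbf 1^\top+W_p^lH_p^{l-1}\Pi)\Pi$ exactly. Therefore
$$\|H_p^l\Pi-Y_p^l\|_F\le O(1)+\sqrt2K\|H_p^{l-1}\Pi-Y_p^{l-1}\|_F+\sqrt2\,\|W_p^l-W'^l\|_F\,\|Y_p^{l-1}\|.$$
By induction, uniformly over admissible pairs,
$$\|H_p^k\Pi-Y_p^k\|_F=o(m).\tag{10}$$
This proves the last claim of part (a). We now drop the superscript $k$.

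#### A.1.4 Removing the Ridge

**Lower bound.** Let $P$ project onto the row space of $H_2\Pi$, so $\operatorname{rank}P\le m$. Centering does not increase the residual, so $n\bar D^2\ge\|H_1\Pi(I-P)\|_F^2$.

The matrix $I-G$ has rank at most $m$ and eigenvalues in $[0,1]$, and $I-G\preceq Y_2^\top Y_2/(n\lambda)$. Hence
$$\|I-G-P\|_F^2\le2m-2\operatorname{tr}(I-G)+\frac2{n\lambda}\|Y_2(I-P)\|_F^2\le C\delta m+o(m),$$
by item 3 and (10). Since $\|Y_1^\top Y_1\|_F\le Cm^{3/2}$, we conclude that
$$\bar D^2/m\ge Q_{11}-C\sqrt\delta-o(1).$$

**Upper bound.** The minimizer $T$ of $\|Y_1-TY_2\|_F^2+n\lambda\|T\|_F^2$ has residual $Y_1G$, objective value $mnQ_{11}$, and norm $O(1/\lambda)$. By (10), it has the same objective value on the true centered features, up to $o(m^2)$.

It remains to match the feature means $\bar h_1$ and $\bar h_2$. The features are nonnegative, so $\mathbf 1^\top\bar h_2\ge\frac1{2n}\sum_{ij}|(H_2\Pi)_{ij}|\ge c'm$. Add to $T$ the matrix
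$$\frac{(\bar h_1-T\bar h_2)\mathbf 1^\top}{\mathbf 1^\top\bar h_2}.\tag{11}$$
It matches the means exactly. It has rank one and bounded norm, so its effect on the centered features has Frobenius norm $O(\|H_2\Pi\|)=o(m)$. Thus $\bar D^2/m\le Q_{11}+o(1)$. Letting $\delta\to0$ proves part (a).

**The maximum over samples.** For part (b), condition on the two networks. The norm argument in Lemma 2 gives $\|H_p\Pi\|\le C\sqrt m$ on an event that has probability at least $1-2e^{-m}$ and is invariant under permuting the samples. Use the ridge minimizer for the true centered features. By the previous step, its squared residual is at most $mnQ_{11}+o(m^2)$.

On this event, the resolvent identity shows that the norm of each residual column is $O_\lambda(1)$-Lipschitz in $X$. Extend these $n$ functions to all $X$ by the infimal Lipschitz extension. They are identically distributed, so with high probability they all lie within $O_\lambda(\sqrt{\log m})$ of their common mean.

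The correction (11) changes column $j$ by $O_\lambda(|\mathbf 1^\top H_2\Pi\mathbf e_j|/\sqrt m)$. The variable $\mathbf 1^\top H_2\Pi\mathbf e_j/\sqrt m$ is centered and $O(1)$-Lipschitz, so this change is also $O_\lambda(\sqrt{\log m})$ for all $j$. Hence $D^2/m\le Q_{11}+o(1)$. Together with $D\ge\bar D$, this proves part (b). ∎

### A.2 Proof of Theorem 2

There are three steps. We identify the profile at infinite width, find its coefficients at large depth, and solve the filter.

#### A.2.1 The Infinite-Width Limit

We use the following result.

**Master Theorem (Yang, 2020, Theorem 2.10 and Remark 2.12).** *Generate finitely many vectors from initial vectors with i.i.d. jointly Gaussian coordinates, using polynomially bounded coordinatewise maps and multiplication by the $W_0^l$ and their transposes. Then coordinate averages of polynomially bounded functions of these vectors converge almost surely to expectations, in which each vector is represented by a scalar random variable as follows.*

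- *Coordinatewise maps act on the variables, and $Wx$ is represented by $\widehat{Wx}+\sum_yc_yy$.*
- *The variables $\widehat{Wx}$ are centered and jointly Gaussian, with $\mathbb E[\widehat{Wx}\,\widehat{Wx'}]=\mathbb E[xx']$. They are independent of the initial vectors and of the families of all other matrices, including $W^\top$.*
- *The coefficients are such that $\sum_yc_y\widehat{W^\top y}$ is the orthogonal projection of $x$ onto the span of the earlier variables $\widehat{W^\top y}$.*

Let $\xi_r$ be the example used in the step from $h_r$ to $h_{r+1}$. A *site* $i=(t_i,x_i)$ is a time together with an input. We use the sites $(r,\xi_r)$, abbreviated $r$, and the sites $(t,x)$ and $(N,x)$ for finitely many probe points $x$. Write $z_i^l$ and $h_i^l$ for the corresponding pre-activations and features.

**Lemma 3.** *At layer $l$, the limiting variables are*
$$z_i=\hat z_i+d_i,\qquad d_i=\eta\sum_{r<t_i}\Theta^l_{ir}\,\phi'(z_r)\,u_r.\tag{12}$$
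*Here $\hat z$ is centered Gaussian with covariance $\mathbb E[h_i^{l-1}h_j^{l-1}]$. The $u_r\sim N(0,\rho_r^l)$ are independent of $\hat z$ and of each other. Moreover, $\rho_r^L=1$, $\Theta_{ir}^1=\mathbb E[h_i^0h_r^0]$, and*
$$\rho_r^{l-1}=\rho_r^l\,\mathbb E\phi'(z_r^l)^2,\qquad \Theta_{ir}^{l+1}=\mathbb E[h_i^lh_r^l]+\frac{\mathbb E[u_r^lh_i^l]}{\eta\rho_r^l}.\tag{13}$$
*The mean profile converges in probability to a deterministic $\nu$. For probe points, $(z_{(t,x)},z_{(N,x)})=\mu+\zeta_x$, where $\mu\sim\nu_l$ and the $\zeta_x\sim N(0,\Sigma_{l-1})$ are independent of $\mu$ and of each other.*

*Proof.* Absorb each label into its head, which remains an independent standard Gaussian vector. A fresh head has output $o(1)$, so
$$W_t^l=W_0^l+\frac\eta m\sum_{r<t}(1+o(1))\,\delta_r^l(h_r^{l-1})^\top.$$
Here $\delta_r^l=\phi'(z_r^l)\odot u_r^l$, the vector $u_r^L$ is the head, and $u_r^{l-1}=(W_r^l)^\top\delta_r^l$. First replace all scalar coefficients, including normalized inner products, by their limits, and apply the Master Theorem.

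Suppose $u_r^l$ is centered Gaussian and independent of all earlier variables, as is true for $l=L$. Then $\delta_r^l$ is orthogonal to those variables. So both the projection term and the contribution of earlier updates to $(W_r^l)^\top\delta_r^l$ vanish. Thus $u_r^{l-1}$ is a new independent Gaussian of variance $\mathbb E(\delta_r^l)^2$. In the forward pass, the earlier updates and the projection onto the $u_r^l$ give the two terms of $\Theta^{l+1}$.

The Gaussian family is exchangeable in any number of probe points, and $\Theta$ does not depend on the probe point. This gives the decomposition $\mu+\zeta_x$. The covariance of $\zeta_x$ is the same-input covariance minus the distinct-input covariance, so it obeys (1). The input $\xi_r$ is fresh for $h_r$, so the same decomposition shows that $z_r$ has a positive density.

Restoring the true scalar coefficients changes each vector by $o(\sqrt m)$, by induction along the computation. The only discontinuous operation is multiplication by $\phi'(z_r)$. It is stable because $z_r$ has no limiting atom at zero and $u_r$ has bounded empirical fourth moment.

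Finally, probe points are i.i.d. given the networks and the task center. Averaging over $n_0$ of them therefore approximates the means within $O(\sqrt{m/n_0})$. Let $m\to\infty$ and then $n_0\to\infty$. ∎

The updates have Frobenius norm $O(1)$, so both networks are admissible with high probability. By Theorem 1(b), it remains to prove that
$$\mathcal V_k(\nu)/\upsilon\to\Phi(\tau),\qquad \upsilon:=\frac{9\pi^2}{2k^2}.$$

#### A.2.2 The Coefficients at Large Depth

In this subsection and the next, constants may depend on all fixed parameters. Write $A_l=\operatorname{diag}(a_1,a_2)$, so that $a=a_2$, and put
$$q=\tfrac1{27}(\vartheta-\varphi)^2(\vartheta+2\varphi).$$

**Lemma 4.** *System (4) has a unique solution. As $k\to\infty$ with $l/k\to s$, uniformly on compact subsets of $(0,1]$,*
$$k(1-\mathbb Ea_p^2)\to3/s,\qquad k(1-\mathbb Ea_1a_2)\to\vartheta,\qquad \mathbb E[a_pa_{p'}a_2^2]\to2,$$
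$$\frac{(\Sigma_l)_{pp}}\upsilon\to s^{-2},\qquad \frac{(\Sigma_l)_{12}}\upsilon\to\frac{\vartheta^2-\varphi^2}9,\qquad \frac{k\,\mathbb E(B_l)_{pp}}\upsilon\to s^{-3},\qquad \frac{k\,\mathbb E(B_l)_{12}}\upsilon\to q.$$
*For each $R>0$ there is $\delta_R>0$ such that $\mathbb P(b\ge\delta_Rk^{-2})\ge R/k$ for all large $k$ and $k/4\le l\le k$.*

*Proof.* **One layer.** Let $\theta_{ij}$ be the angle between $\hat z_i$ and $\hat z_j$ in $L^2$. Put $\theta_*=\max_{ij}\theta_{ij}$ and $\epsilon=k^{-3/2}$. Suppose for now that $|\Theta^l_{ir}|\le3l$, and that all $\rho_r^l$ and $\mathbb E\hat z_i^2$ lie in $[\frac12,2]$.

Then $|d_i|\le\bar d:=C\epsilon\sum_r|u_r|$, and $\bar d$ is independent of $\hat z$. Also $\mathbb E[d_i\mid\hat z]=0$, because $z_r$ depends only on $\hat z$ and earlier $u_{r'}$. Expand
$$h_i=\phi(\hat z_i)+\phi'(\hat z_i)d_i+\varepsilon_i,\qquad |\varepsilon_i|\le\sqrt2\,\bar d\,\mathbf 1\{|\hat z_i|\le\bar d\}.$$
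Given $u$, every $z_i$ has the sign of $\hat z_i$ except with probability $O(\bar d)$. Using (13) and $\epsilon^2/\eta=O(k^{-1/2})$, we get
$$\mathbb E[\phi'(z_i)\phi'(z_j)]=1-\theta_{ij}/\pi+O(\epsilon),\tag{14}$$
$$\Theta_{ir}^{l+1}=(1-\theta_{ir}/\pi)\Theta_{ir}^l+\mathbb E[h_ih_r]+O(k^{-1/2}).\tag{15}$$

In $\mathbb E[h_ih_j]$, the terms linear in $d$ vanish. The terms containing $\varepsilon_i$ or $\varepsilon_j$ are $O(\epsilon^2(\epsilon+\theta_*))$, since $\mathbb E[|\hat z_j|\mid\hat z_i]\le C(|\hat z_i|+\theta_{ij})$. In the term quadratic in $d$, all factors $\phi'$ agree except with conditional probability $O(\bar d+\theta_*)$, and $\mathbb E\phi'(\hat z_i)^4=2$. Thus
$$\mathbb E[h_ih_j]=\|\hat z_i\|_2\|\hat z_j\|_2\,\kappa(\theta_{ij})+2\eta^2\sum_r\rho_r^l\Theta_{ir}^l\Theta_{jr}^l+O\big(\epsilon^2(\epsilon+\theta_*)\big),\tag{16}$$
where the arc-cosine kernel is
$$\kappa(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi=\cos\theta+\frac{\theta^3}{3\pi}+O(\theta^5).$$

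These estimates justify the provisional bounds by induction on time. Going up the layers, (16) gives $\mathbb Eh_i^2=1+O(k^{-2})$, and (15) gives $|\Theta^l_{ir}|\le3l$. Going down, (13) and (14) give $\rho_r^l=1+O(k^{-1/2})$. Normalizing (16) now yields
$$\cos\theta_{ij}^{l+1}=\kappa(\theta_{ij}^l)-\eta^2\sum_r(\Theta^l_{ir}-\Theta^l_{jr})^2+O\big(k^{-3}(\theta_*+k^{-1/2})\big).\tag{17}$$

**The limit.** Let $\bar\theta^l$ follow $\cos\bar\theta^{l+1}=\kappa(\bar\theta^l)$ from the same initial angle. For equal inputs, $\bar\theta^l=0$. For distinct inputs, $\bar\theta^l$ decreases to zero with decrement $(\bar\theta^l)^2/(3\pi)+O((\bar\theta^l)^3)$, so $l\bar\theta^l\to3\pi$. Since $\kappa$ is $1$-Lipschitz as a function of $\cos\theta$,
$$|\cos\theta^l-\cos\bar\theta^l|\le Clk^{-3}.$$
Hence $(k\theta_{ij}^l/\pi)^2$ and $\Theta^l_{ir}/k$ are bounded and equicontinuous on compact subsets of $(0,1]$. By (15) and (17), every limit point satisfies the equations and initial conditions of (4), indexed by sites. For equal inputs, the angle instead starts from zero.

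This system has at most one solution. Since $F_{ij}\ge0$, comparison gives
$$\vartheta_{ij}\ge3/s,\qquad 0\le\Theta_{ir}\le s/4\tag{18}$$
for distinct inputs. The term $-\frac23\vartheta^3$ is decreasing in $\vartheta^2$. So the differences between two solutions satisfy
$$|\Delta(\vartheta^2_{ij})|\le C\int_0^s\max|\Delta\Theta|,\qquad |\Delta\Theta_{ir}|\le\int_0^s|\Delta(\vartheta^2_{ir})|,$$
and they vanish by Grönwall's inequality.

The sites $0,\dots,N-1$ and one probe site at time $N$ provide a solution of (4), with $\vartheta_{ii}=3/s$. Giving every site the functions belonging to its time solves the site-indexed system. By uniqueness, this is the limit.

**The coefficients.** Moments of $a_1,a_2$ are moments of $\phi'(z)$ at distinct probe points. So (14) gives the first two limits. The third holds because all signs agree with probability tending to one.

The matrix $\Sigma_l$ is the same-input inner product minus the distinct-input one, which gives its limits. The $\eta^2$ terms of (16) cancel in this difference. Substituting into $\mathbb E(B_l)_{12}=(\Sigma_l)_{12}-\mathbb E[a_1a_2](\Sigma_{l-1})_{12}$ gives
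$$k^3\,\mathbb E(B_l)_{12}\to\frac{\pi^2}3(\varphi^3-\vartheta^3)+\frac{\pi^2}2\vartheta(\vartheta^2-\varphi^2)=\frac{9\pi^2}2q.$$
The diagonal entries are the case $\vartheta=3/s$, $\varphi=0$.

Finally, $\mu_2$ differs by at most $\bar d$ from a Gaussian that is independent of $\bar d$ and has variance tending to one. Also $\bar d=o(1/k)$ in probability, and $\Sigma_{22}\asymp k^{-2}$. So the event $|\mu_2|\le R'\Sigma_{22}^{1/2}$ has probability at least $cR'/k$. On it, $b\ge c(R')\Sigma_{22}$ by homogeneity of $\phi$. ∎

Differentiating with (4) gives
$$q'=-(\vartheta+\psi)q,\qquad \Big(\frac{\vartheta^2-\varphi^2}9\Big)'=-\vartheta\,\frac{\vartheta^2-\varphi^2}9+q.$$
Since $s^3q\to1$ as $s\to0$, the first equation gives
$$s^3q(s)=e^{-I(s)-\int_0^s\psi}.\tag{19}$$
Integrating the second then shows that $(\vartheta(1)^2-\varphi(1)^2)/9=\int_0^1w(s',1)\,ds'$. This proves the claim about $\varrho$.

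#### A.2.3 Solving the Filter

**A priori bounds.** Fix $s_0>0$ and consider $l\ge s_0k$. Since $(S_l)_{22}\le2(\Sigma_{l-1})_{22}\le Ck^{-2}$, equation (2) gives $\lambda_{l-1}\le(\lambda_l+Ck^{-2})/\mathbb Ea^2$. Hence
$$\lambda_l\le C(k-l)k^{-2}.\tag{20}$$

For large $k$, Lemma 4 gives $\mathbb Ea^2\le1$. It also gives $\mathbb P(a^2\ge1)\ge1/3$, because $a^2\in[0,2]$ has first two moments tending to $1$ and $2$. The identity below shows that $\lambda_l\le\lambda_{l-1}$. Using also $v_{l-1}\le\lambda_{l-1}$,
$$\frac{\lambda_l}{\lambda_{l-1}}=\mathbb Ea^2-\mathbb E\frac{a^2S_{22}}{\lambda_l+S_{22}}\le1-\frac{g_{l-1}}6.\tag{21}$$
For $l\ge k/4$, equation (5) and the last claim of Lemma 4 give
$$g_l-g_{l-1}\ge\frac Rk\cdot\frac{\delta_R}{3k^2\lambda_{l-1}+\delta_R}.\tag{22}$$

We claim that $kg_{\lfloor sk\rfloor}$ is bounded for each fixed $s\in[\frac12,1)$. Suppose $g_l\ge J/k$ with $2\le J\le\sqrt k$. By (20) and (21), $\lambda$ falls below $1/(kJ^2)$ within $O(k\log J/J)$ layers. Then (22) with $R=1$ gives increments of at least $cJ^2/k^2$. So $g$ exceeds $2J/k$ within $O(k/J)$ further layers.

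Now suppose $kg_{\lfloor sk\rfloor}\to\infty$ along a subsequence. Summing over successive doublings shows that $g\ge k^{-1/2}$ within $o(k)$ layers. By (21), $\lambda\le k^{-3}$ within another $o(k)$ layers. By (22), each remaining layer then adds at least $R/(2k)$ to $g$. For $R>2/(1-s)$, this contradicts $g\le1$. The claim follows.

If $k\lambda_{\lfloor sk\rfloor}\to0$ along a subsequence, then (22) would make $kg$ unbounded at relative depth $(1+s)/2$. Together with (20) and monotonicity, this proves that $\lambda_l\asymp1/k$ on compact subsets of $(0,1)$.

**The limiting equations.** On such subsets, $S_l=O(k^{-2})$ and $\mathbb E\|B_l\|=O(k^{-3})$. By Lemma 4, equations (2) become
$$M_l=\mathbb E[A_lM_{l-1}A_l+B_l]-\frac2{\lambda_l}M_{l-1}\mathbf e_2\mathbf e_2^\top M_{l-1}+o(k^{-3}),$$
$$\lambda_l=\lambda_{l-1}\mathbb Ea^2-2v_{l-1}+o(k^{-2}).$$
The rescaled quantities $s^3M_l/\upsilon$ and $s^3\lambda_l/(k\upsilon)$ are therefore equicontinuous. Denote a limit point by $\begin{pmatrix}V&U\\U&\tilde V\end{pmatrix}$ and $\Lambda$. It satisfies
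$$\Lambda'=-2\tilde V,\qquad \tilde V'=1-\frac{2\tilde V^2}\Lambda,\qquad U'=s^3q-\Big(\vartheta-\frac3s+\frac{2\tilde V}\Lambda\Big)U,\qquad V'=1-\frac{2U^2}\Lambda.$$
Since $0\preceq M_l\preceq\Sigma_l$, all three matrix entries are at most $s$ in absolute value. The function $\Lambda$ is positive and nonincreasing, and $\Lambda(1^-)=0$ by (20). In particular, $0<\Lambda(0^+)\le1$.

Put $g=\tilde V/\Lambda$. Then $g(0)=0$, $g'=1/\Lambda$ and $g''=2gg'$. Hence $g=c\tan(cs)$ and $\Lambda=\cos^2(cs)/c^2$ for some $c>0$. The first zero of $\Lambda$ is at $s=1$, so $c=\pi/2$. Thus
$$\Lambda=\frac4{\pi^2}\cos^2\frac{\pi s}2,\qquad \tilde V=\frac{\sin\pi s}\pi.$$
Solving the linear equation for $U$ with (19) gives
$$U(s)=\cos^2\frac{\pi s}2\int_0^sw(s',s)\sec^2\frac{\pi s'}2\,ds'=\tilde V(s)\,\bar w(s).$$
So $V'=1-2\sin^2(\pi s/2)\,\bar w^2$, and $V(1^-)=\Phi(\tau)$.

**The last layers.** Fix $s<1$. Dropping the subtracted term in (2) above layer $sk$ gives
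$$\limsup\mathcal V_k/\upsilon\le V(s)+1-s.$$
Iterating (3) over the same layers, and using $\bar w\le1$, gives
$$\liminf\mathcal V_k/\upsilon\ge V(s)-U(s)^2/\tilde V(s)\ge V(s)-\tilde V(s).$$
Both bounds tend to $\Phi(\tau)$ as $s\to1$. ∎

### A.3 Proof of Theorem 3

We bound $w$ from both sides and then integrate. All constants here are absolute. Put $x=\tau s^5$.

**Upper bounds on the angles.** By (18) and $N\le2\Delta t$, we have $F_{ij}\le\tau s^2$. The function $\chi=s\vartheta_{ij}-3$ is nonnegative, vanishes at $0$, and satisfies
$$s\chi'=-\frac{\chi(3+\chi)}3+\frac{s^3F_{ij}}{2(3+\chi)}.\tag{23}$$
The right side is at most $x$, and it is negative when $\chi\ge2x^{1/3}$. Hence $\chi\le\min\{x,2x^{1/3}\}$.

Also $\varphi^2\le\int_0^sF\le\tau s^3$, so $\psi\le\tau s^4$. It follows that $w(s',s)\ge e^{-x}$ for $s'\le s$.

**A lower bound on the angle.** We have just shown that $\vartheta_{Nr}\le5(1+x)^{1/3}/s$. In
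$$\Theta_{Nr}(s)=\int_0^se^{-\int_{s'}^s\vartheta_{Nr}}\,ds',$$
keep only the final interval of length $\frac s2(1+x)^{-1/3}$. This gives $\Theta_{Nr}\ge cs(1+x)^{-1/3}$. There are $\Delta t$ indices $r\ge t$, and $\Theta_{tr}=0$ for each of them. Hence
$$s^3F\ge cx(1+x)^{-2/3}.$$

Let $\underline\chi=c_1x(1+x)^{-8/9}$ with $c_1\le1$. It satisfies
$$s\underline\chi'\le5\underline\chi,\qquad \underline\chi(1+\underline\chi)^2\le4c_1x(1+x)^{-2/3}.$$
For small $c_1$, it is therefore a subsolution of (23) with $(i,j)=(t,N)$. The right side of (23) is decreasing in $\chi\ge0$, so $\chi\ge\underline\chi$. Integrating $I'=\chi/s$, we conclude that
$$e^{-\tau s^5}\le w(s',s)\le\exp\Big(-c\big[(1+\tau s^5)^{1/9}-1\big]\Big).\tag{24}$$

**Integration.** The same bounds hold for $\bar w(s)$. Since $\Phi=2\int_0^1\sin^2(\pi s/2)(1-\bar w^2)\,ds$, they give $\Phi\asymp\min\{1,\tau\}$. Since $1-\Phi\asymp\int_0^1s^2\bar w^2\,ds$, rescaling $s$ by $\tau^{1/5}$ gives $1-\Phi\asymp\min\{1,\tau^{-3/5}\}$. Taking $s=1$ in (24) gives the bound on $\varrho$.

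**Monotonicity.** For $\ell\in(0,1)$, the functions $\ell\vartheta_{ij}(\ell s)$, $\ell\varphi(\ell s)$ and $\Theta_{ir}(\ell s)/\ell$ solve the system with parameter $\ell^5\tau$. Since $I$ is strictly increasing and $\psi\ge0$,
$$w_{\ell^5\tau}(s',s)=w_\tau(\ell s',\ell s)>w_\tau(s',s).$$
Therefore $\Phi(\ell^5\tau)<\Phi(\tau)$. ∎
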